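# ON THE METRICITY OF VAJDA'S DIVERGENCES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Vajda introduced a family of $\phi$-divergences $\mathcal D_\alpha$, $\alpha\in\mathbb R$, whose powers $\mathcal D_\alpha^{1/\max\{2,\alpha\}}$ are metrics on the probability measures. This paper gives a short, self-contained proof of his theorem. The case $\alpha=0$ is immediate, and a single argument covers all $\alpha\ne0$. After a change of variables, the integrand of the divergence is the integral of a positive kernel over a square. The kernel visibly does not decrease when the square is shifted up the diagonal, and the triangle inequality follows by scaling. The argument also gives a second-derivative condition sufficient for the square root of a smooth symmetric $\phi$-divergence to be a metric.

*Keywords:* $\phi$-divergence, metric divergence, triangle inequality, power means, Jensen–Shannon divergence, Le Cam divergence

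*AMS Subject Classification:* 94A17, 62B10

## 1. INTRODUCTION

Let $\mathbb P$ be the set of probability measures on a measurable space $(\mathcal X,\mathcal A)$. A finite function $D$ on $\mathbb P\times\mathbb P$ is a metric if, for all $P,Q,R\in\mathbb P$, it has the properties of *reflexivity*, *symmetry* and *triangle inequality*:

$$D(P,Q)\ge0,\quad\text{with equality exactly when } P=Q,\tag{1}$$

$$D(P,Q)=D(Q,P),\tag{2}$$

$$D(P,Q)\le D(P,R)+D(R,Q).\tag{3}$$

The metrics studied here are powers of $\phi$-divergences. Let $\phi:(0,\infty)\to[0,\infty)$ be convex, with $\phi(1)=0$, and strictly convex at $1$, that is, affine on no neighborhood of $1$. Its *adjoint* is $\phi^*(t)=t\phi(1/t)$, and $\phi(0)$, $\phi^*(0)$ denote the limits at zero. The $\phi$-divergence is

$$D_\phi(P,Q)=\int\psi(f,g)\,d\mu,\qquad \psi(x,y)=y\,\phi(x/y),\tag{4}$$

with the conventions $\psi(x,0)=x\phi^*(0)$ and $\psi(0,0)=0$. Here $f,g$ are the densities of $P,Q$ with respect to a dominating $\sigma$-finite measure $\mu$. Since $\psi$ is homogeneous of degree one, the choice of $\mu$ does not matter.

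Our purpose is to simplify the proof of the main theorem of Vajda [10], which is restated in full as Theorem 1 below. The proof uses elementary calculus and Minkowski's inequality. It relies on no result of the papers cited.

## 2. METRIC DIVERGENCES

We begin with the family in question and its history. For $\alpha\ne0,1$ and $t>0$ put

$$\phi_\alpha(t)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[(t^{1/\alpha}+1)^\alpha-2^{\alpha-1}(t+1)\Big].\tag{5}$$

The family is completed by

$$\phi_1(t)=t\ln t+(t+1)\ln\frac2{t+1},\qquad \phi_0(t)=\frac{|t-1|}2,\tag{6}$$

and we write $\mathcal D_\alpha=D_{\phi_\alpha}$. Metricity of powers of $\mathcal D_\alpha$ was established by Österreicher [8] for $0\le\alpha<1$, by Österreicher and Vajda [9] for $\alpha\ge0$, and by Vajda [10] for all real $\alpha$. The case $\alpha=1$ is also due to Endres and Schindelin [4].

The proofs in [8, 9, 10] rest on a criterion of Kafka, Österreicher and Vincze [7]. For self-adjoint $\phi$, it says that $D_\phi^\pi$ satisfies (3) if the ratio

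$$\frac{(1-t^\pi)^{1/\pi}}{\phi(t)}\tag{7}$$

is nonincreasing on $(0,1)$. The labor lies in checking this hypothesis. For $\alpha\le2$, Vajda differentiates three times in succession, extracting a suitable factor between the differentiations. He reaches $\alpha=0,1$ by an approximation argument and refers to [9] for the separate calculation needed when $\alpha>2$. The later treatment by De Ponti [3, Theorem 2] uses the same chain of three derivatives and also refers to [9] for $\alpha>2$.

A second approach embeds $\mathcal D_\alpha^{1/2}$ into a Hilbert space; see Fuglede and Topsøe [6] and Fuglede [5]. Briët and Harremoës [1] used Gamma-function integrals and Schoenberg's theorem to embed the square root of the Jensen gap of $u^\alpha$ for $0<\alpha\le2$. The substitution $u=x^{1/\alpha}$ turns that gap into a multiple of the integrand of $\mathcal D_\alpha$. This approach yields more than metricity where it applies. It does not extend to $\alpha>2$, where the square root of the integrand violates the triangle inequality [3, Theorem 2]. Square roots of general Jensen gaps were studied by Chen, Chen and Rao [2].

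The proof below is closest to the first approach. Its last step, Theorem A.1, is the criterion of [7] in other coordinates, with a proof of a few lines. Recovering a function from its mixed derivative is also a standard device. Our contribution is the observation that, in these coordinates, the required monotonicity can be read directly from the mixed derivative. This one derivative replaces the chain of differentiations, the separate calculation for $\alpha>2$ and the approximation argument.

**Theorem 1** (Vajda [10]). Let $\alpha\in\mathbb R$.

**(i)** The function $\phi_\alpha$ is nonnegative and convex, vanishes at $1$ and is strictly convex there. If $\alpha\neq0$, it is strictly convex on all of $(0,\infty)$. Moreover $\phi_\alpha^*=\phi_\alpha$, and $\mathcal D_\alpha$ is symmetric.

**(ii)** The power $D=\mathcal D_\alpha^{\pi(\alpha)}$ satisfies (1)–(3), where

$$\pi(\alpha)=\begin{cases}1/2&\text{if }\alpha\le2,\\ 1/\alpha&\text{if }\alpha>2.\end{cases}$$

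**Example 1.** The divergences

$$\mathcal D_{-1}=\frac18\int\frac{(f-g)^2}{f+g}\,d\mu,\qquad \mathcal D_0=\frac12\int|f-g|\,d\mu,\qquad \mathcal D_2=\int\big(\sqrt f-\sqrt g\big)^2d\mu$$

are multiples of the squared Le Cam distance, the total variation and the squared Hellinger distance, respectively. The divergence $\mathcal D_1$ is a multiple of the Jensen–Shannon divergence.

## 3. SUPPLEMENT AND PROOF OF THEOREM 1

The following supplement records what the argument gives for a general smooth function $\phi$ and the power $1/2$. It is not used in the proof of Theorem 1.

**Theorem 2.** Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi(1)=0$, $\phi^*=\phi$ and $\phi''>0$. If $t^{3/2}\phi''(t)$ is nondecreasing on $(0,1]$, then $D_\phi^{1/2}$ is a metric on $\mathbb P$.

*Proof of Theorem 1.* **(i)** For $x,y>0$, the integrand $\psi(x,y)=y\phi_\alpha(x/y)$ is

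$$\psi(x,y)=\begin{cases}\dfrac{\operatorname{sign}\alpha}{1-\alpha}\Big[(x^{1/\alpha}+y^{1/\alpha})^\alpha-2^{\alpha-1}(x+y)\Big]&\text{if }\alpha\ne0,1,\\[2mm] x\ln x+y\ln y-(x+y)\ln\dfrac{x+y}2&\text{if }\alpha=1,\\[2mm] |x-y|/2&\text{if }\alpha=0.\end{cases}\tag{8}$$

It is symmetric and vanishes for $x=y$. Hence $\phi_\alpha^*=\phi_\alpha$, $\phi_\alpha(1)=0$, and $\mathcal D_\alpha$ is symmetric. The remaining assertions are evident for $\alpha=0$. For $\alpha\neq0$ they follow from

$$\phi_\alpha'(1)=0,\qquad \phi_\alpha''(t)=|\alpha|^{-1}\,t^{1/\alpha-2}(1+t^{1/\alpha})^{\alpha-2}>0.$$

**(ii)** By (5), (6) and part (i), $0<\phi_\alpha(0)<\infty$. So $\psi$ is continuous on $[0,\infty)^2$, vanishes only on the diagonal, and is at most $\phi_\alpha(0)(x+y)$. Thus $\mathcal D_\alpha$ is finite, and (1) and (2) hold.

Put $r=1/\pi(\alpha)=\max\{2,\alpha\}$. With $\mu=P+Q+R$, the distance $D(P,Q)$ is the $L_r(\mu)$-norm of $\psi(f,g)^{1/r}$. By Minkowski's inequality, (3) follows once $\psi^{1/r}$ satisfies the triangle inequality on $[0,\infty)$. By continuity, it suffices to consider $(0,\infty)$. For $\alpha=0$ the inequality is the subadditivity of the square root, so let $\alpha\ne0$.

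Set $F(s,t)=\psi(s^r,t^r)$. Terms depending on only one variable have zero mixed derivative, so (8) gives, also for $\alpha=1$,

$$-\frac{\partial^2F}{\partial s\,\partial t}=\frac{r^2}{|\alpha|}\,k(s,t),\qquad k(s,t)=(st)^{r/\alpha-1}\big(s^{r/\alpha}+t^{r/\alpha}\big)^{\alpha-2}>0.$$

Since $F$ is symmetric and vanishes on the diagonal, integration over the square $[a,b]^2$ yields

$$F(a,b)=\frac{r^2}{2|\alpha|}\int_a^b\!\!\int_a^b k(s,t)\,ds\,dt,\qquad 0<a\le b.\tag{9}$$

Inserting the value of $r$, we find

$$k(s,t)=\begin{cases}(s+t)^{\alpha-2}&\text{if }\alpha>2,\\[1mm] \big[(s/t)^{1/\alpha}+(t/s)^{1/\alpha}\big]^{\alpha-2}&\text{if }\alpha\le2.\end{cases}\tag{10}$$

Adding $h\ge0$ to both $s$ and $t$ moves $s+t$ up and moves $s/t$ toward $1$. The bracket in (10), which equals $2\cosh(\alpha^{-1}\ln(s/t))$, therefore does not increase. In view of the sign of $\alpha-2$, in both cases

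$$k(s+h,t+h)\ge k(s,t).\tag{11}$$

Now $\rho=F^{1/r}$ is symmetric and homogeneous of degree one. By (9), $\rho(a,b)$ does not decrease when the interval $[a,b]$ is enlarged, because $k>0$. It also does not decrease when the interval is shifted to the right, because of (11). By Theorem A.1 in the Appendix, $\rho$ satisfies the triangle inequality on $(0,\infty)$. So does $\psi(x,y)^{1/r}=\rho(x^{1/r},y^{1/r})$. $\square$

*Proof of Theorem 2.* Differentiating $\phi^*=\phi$ at $1$ gives $\phi'(1)=0$, so $\phi(t)>0$ for $t\ne1$. For $0<t<1$, Taylor's formula gives

$$\phi(t)=\int_t^1(u-t)\phi''(u)\,du\le\phi''(1)\int_0^1u^{-1/2}\,du.$$

Hence $0<\phi(0)<\infty$. The symmetric function $F(s,t)=t^2\phi(s^2/t^2)$ has the symmetric mixed derivative

$$-\frac{\partial^2F}{\partial s\,\partial t}=4\,(s/t)^3\,\phi''(s^2/t^2).$$

The right side is positive. For $s\le t$ it is by hypothesis a nondecreasing function of $s/t$, so it has property (11). Part (ii) of the preceding proof now applies with $r=2$ and with this kernel in place of $r^2k/|\alpha|$. $\square$

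**Remark 1.** For $\alpha\neq0$ we have

$$t^{3/2}\phi_\alpha''(t)=|\alpha|^{-1}\big(t^{1/(2\alpha)}+t^{-1/(2\alpha)}\big)^{\alpha-2}.$$

Thus $\phi_\alpha$ meets the hypotheses of Theorem 2 exactly when $\alpha\le2$, $\alpha\ne0$.

## APPENDIX

One auxiliary assertion was used in Section 3. For $\rho(a,b)=\psi(a^r,b^r)^{1/r}$, its condition (c) amounts to the monotonicity of the ratio (7) with $\pi=1/r$. The assertion should therefore be credited to Kafka, Österreicher and Vincze [7].

**Theorem A.1.** Let $\rho:(0,\infty)^2\to[0,\infty)$ be symmetric, and suppose that for all $0<a\le b$:

**(a)** $\rho(\lambda a,\lambda b)=\lambda\rho(a,b)$ for $\lambda>0$;

**(b)** $\rho(a,b)\le\rho(a',b')$ for $0<a'\le a$ and $b'\ge b$;

**(c)** $\rho(a,b)\le\rho(a+h,b+h)$ for $h\ge0$.

Then $\rho(a,c)\le\rho(a,b)+\rho(b,c)$ for all $a,b,c>0$.

*Proof.* We may assume $a\le c$. If $b\notin(a,c)$, then by (b) one of the two terms on the right is already at least $\rho(a,c)$. Otherwise $b=(1-\lambda)a+\lambda c$ with $0<\lambda<1$, and

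$$\rho(a,c)=\rho(\lambda a,\lambda c)+\rho\big((1-\lambda)a,(1-\lambda)c\big)\le\rho(a,b)+\rho(b,c).$$

The equality is (a). The inequality is (c), with the first pair shifted by $(1-\lambda)a$ and the second by $\lambda c$. $\square$
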